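# Two Extra States Are Necessary and Sufficient for Fast Learning of Linear Time-Invariant Stochastic State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when a learner of stochastic linear time-invariant (LTI) systems can beat the rate $O(1/\sqrt N)$ given by PAC-Bayesian bounds. The learner observes $N$ samples from a system of unknown order. It competes with the best predictor with $n\ge2$ states and may itself use $n+k$ states. We 1) construct systems which force an excess loss of order $1/\sqrt{N\ln N}$ when $k=1$, 2) prove that the optimal rate drops to $\ln N/N$ at $k=2$, for every $n$, and 3) find the trade-off between states and samples for white input. For such input the optimal rate is $(n+n^2/k)\ln N/N$ when $k\ge2$. When $k=1$ and $n\in\{2,3\}$, it is $N^{-4/7}$ up to a logarithmic factor.

## 1 Introduction

LTI models are usually fitted to data whose true order exceeds that of the model. Eringis et al. (2022) allow for this, since the order of their data generator is unrelated to that of their predictors. They bound the generalization loss of a posterior by its empirical loss plus $O(1/\sqrt N)$, and they propose oracle inequalities as the next step.

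In this paper we find how good such oracle inequalities can be. The answer depends on the number $k$ of states that the learned predictor has in excess of its competitors. For fixed $n\ge2$, the minimax excess loss has the following order.

| Extra states | Lower bound | Upper bound |
|---|---|---|
| $k=0$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $k=1$ | $(N\ln N)^{-1/2}$ | $(N\ln N)^{-1/2}\sqrt{\ln\ln N}$ |
| $k\ge2$ | $\ln N/N$ | $\ln N/N$ |

One extra state can add only a real pole, whereas two can add a resonance. Our main construction shows that a slightly coloured input can hide two competing resonances from all real poles, up to an exponentially small error.

**Motivation.** The state dimension determines the cost of running a predictor and of designing a controller from it. Standard methods for obtaining fast rates combine several models, which at least doubles this dimension. It is therefore useful to know the smallest increase that suffices.

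**Related work.** Four lines of research are relevant.

**PAC-Bayesian bounds for LTI systems.** Eringis et al. (2023) obtain the rate $O(1/\sqrt N)$ with the KL-divergence for bounded noise. Petreczky, Al Ahdab and Leth (2026) give two-sided bounds of order $(\ln N)^{3/2}/\sqrt N$ for sub-Gaussian noise and quadratic loss. Petreczky, Leth, Lukács and Daróczy (2026) prove an oracle inequality of order $\ln N/\sqrt N$ for bounded data. These results assume a stability margin. In contrast, we need no margin, reach the rate $\ln N/N$, and prove lower bounds. We treat only scalar Gaussian signals.

**Finite-sample system identification.** Lee (2020) obtains squared $H_2$ error $\tilde O(n/N)$ when the true system has order $n$. We make no such assumption. Hardt et al. (2018) and Hazan et al. (2017) enlarge the model to make optimization easier. Our lower bounds hold regardless of computation.

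**Aggregation.** It is classical that two tied minimizers in a non-convex class force slow rates (Lee et al., 1998). Our lower bound for $k=0$ is an instance of this idea. Fast rates can be recovered by combining two members of the class (Audibert, 2007; Gaïffas and Lecué, 2011; Liang et al., 2015), which here would mean $k=n$. From these works we borrow the use of a negative quadratic term to absorb the noise. We know of no earlier rates for LTI predictors with $0<k<n$.

**Rational approximation.** We use the interpolation conditions of Meier and Luenberger (1967), and the familiar fact that symmetry can make best approximants non-unique (e.g. Gutknecht and Trefethen, 1983). Single poles serve as atoms in Shah et al. (2012) and are selected greedily in Qian and Wang (2011). Lemma A.4 is a dual form of a Bernstein-type inequality of Pekarskii (1984), proved by the method of Dyn'kin (1997).

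**Outline of the paper.** Section 2 states the learning problem, and Section 3 relates it to PAC-Bayesian bounds. Section 4 contains the results and Section 5 the main example. The proofs are in Appendix A.

## 2 Problem formulation

**Notation and terminology.** Let $\mathbb D$ be the open unit disk and $\mathbb T$ the unit circle, with normalized Lebesgue measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the Hardy space $H^2$. The norm of $L^p(\mathbb T)$ is $\|\cdot\|_p$, and $\|h\|_{\ell_1}$ is the sum of the moduli of the Fourier coefficients of $h$. A function is *real* if these coefficients are real.

With $P_+$ the projection onto $H^2$, put $T_\psi h=P_+(\psi h)$. For $\lambda\in\mathbb D$ let
$$\kappa_\lambda(z)=\frac{\sqrt{1-|\lambda|^2}}{1-\bar\lambda z},\qquad b_\lambda(z)=\frac{z-\lambda}{1-\bar\lambda z}.$$
Then $\|\kappa_\lambda\|=1$ and $\langle h,\kappa_\lambda\rangle=\sqrt{1-|\lambda|^2}\,h(\lambda)$. The positive constants $c,C$ are absolute, while $c_n,C_n$ depend only on $n$. All of them may change from line to line.

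**Assumption 2.1 (Data generator).** The scalar output $\mathbf y$ and scalar input $\mathbf u$ are stationary, zero-mean, jointly Gaussian, and satisfy
$$\mathbf x(t+1)=A_g\mathbf x(t)+K_g\mathbf e_g(t),\qquad \begin{bmatrix}\mathbf y(t)\\ \mathbf u(t)\end{bmatrix}=C_g\mathbf x(t)+\mathbf e_g(t).\tag{1}$$
Here $\mathbf e_g$ is the innovation process, $A_g$ and $A_g-K_gC_g$ are Schur, and the dimension of $\mathbf x$ is arbitrary. The spectral density $W$ of $\mathbf u$ is at least $1/2$. The autocovariance matrices $\Lambda_j$ of $(\mathbf y,\mathbf u)$ satisfy $\sum_{j\in\mathbb Z}\|\Lambda_j\|_{\rm op}\le\Gamma\triangleq10$.

We denote this class by $\mathcal G$, and the subclass with white input, $W=1$, by $\mathcal G^w$. A larger $\Gamma$ would change only the constants.

**Class of predictors.** A predictor is a real system
$$\hat{\mathbf x}(t+1)=\hat A\hat{\mathbf x}(t)+\hat B\mathbf u(t),\qquad \hat{\mathbf y}_f(t)=\hat C\hat{\mathbf x}(t)+\hat D\mathbf u(t)$$
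with $\hat A$ Schur. We identify it with $f(z)=\hat D+z\hat C(I-z\hat A)^{-1}\hat B$. Let $\mathcal P_n$ be the set of predictors with at most $n$ states, and let
$$\mathcal F_n\triangleq\{f\in\mathcal P_n:\|f\|_{\ell_1}\le1\}.$$

As in Eringis et al. (2022), the generalization loss $\mathcal L(f)=\mathbf E[(\mathbf y(t)-\hat{\mathbf y}_f(t))^2]$ refers to the predictor run on the infinite past. Define
$$Y(z)=\sum_{j\ge0}\mathbf E[\mathbf y(t)\mathbf u(t-j)]z^j,\qquad r_f=Y-T_Wf,\qquad \|h\|_W^2=\int_{\mathbb T}W|h|^2 .$$
Then
$$\mathcal L(f)=\mathbf E[\mathbf y(t)^2]-2\langle Y,f\rangle+\|f\|_W^2,\qquad \mathcal L(f+h)=\mathcal L(f)-2\langle r_f,h\rangle+\|h\|_W^2.\tag{2}$$

**Problem 2.1 (Learning with $k$ extra states).** From $\{\mathbf y(t),\mathbf u(t)\}_{t=0}^{N-1}$, find a predictor in $\mathcal P_{n+k}$ whose loss exceeds $\inf_{\mathcal F_n}\mathcal L$ by as little as possible.

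## 3 PAC-Bayesian Framework

Let $\hat{\mathcal L}_N$ be the empirical loss. A two-sided PAC-Bayesian bound states that, with high probability, $|E_{f\sim\rho}(\mathcal L(f)-\hat{\mathcal L}_N(f))|\le r_N(\rho)$ for all posteriors $\rho$. On this event, the minimizer $\hat\rho$ of $E_{f\sim\rho}\hat{\mathcal L}_N(f)+r_N(\rho)$ satisfies the oracle inequality
$$E_{f\sim\hat\rho}\mathcal L(f)\le\inf_\rho\{E_{f\sim\rho}\mathcal L(f)+2r_N(\rho)\}.$$

One may hope to do better with another prior, divergence or empirical criterion. To cover all such choices, we study
$$R_N(n,k)\triangleq\inf_{\hat\rho}\ \sup_{\mathcal G}\Big(\mathbf E\big[E_{f\sim\hat\rho}\mathcal L(f)\big]-\inf_{f\in\mathcal F_n}\mathcal L(f)\Big).$$
Here $\hat\rho$ ranges over all data-dependent distributions on $\mathcal P_{n+k}$, including point masses. Replacing $\mathcal G$ by $\mathcal G^w$ defines $R_N^w(n,k)$. Clearly $R_N^w\le R_N$, and both are non-increasing in $k$.

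## 4 Main Results

**Theorem 4.1 (Lower bounds).** Let $n\ge2$, and let $N$ be large enough in terms of $n$ and $k$. Then

(a) $R^w_N(n,0)\ge c_nN^{-1/2}$;

(b) $R_N(n,1)\ge c_n(N\ln N)^{-1/2}$ and $R^w_N(n,1)\ge c_nN^{-4/7}$;

(c) $R^w_N(n,k)\ge c\,\big(n+\frac{n^2}{k}\big)\frac{\ln N}{N}$ for $k\ge2$.

**Theorem 4.2 (Upper bounds).** Let $n\ge2$, $N\ge16$ and $q=2\lfloor n/2\rfloor$. Then

(a) $R_N(n,0)\le C_nN^{-1/2}$;

(b) $R_N(n,1)\le C_n\sqrt{\frac{\ln\ln N}{N\ln N}}$ and $R^w_N(n,1)\le C_n\big(\frac{\ln N}{N}\big)^{2q/(4q-1)}$;

(c) $R_N(n,k)\le Cn^2\frac{\ln N}{N}$ and $R^w_N(n,k)\le C\big(n+\frac{n^2}{k}\big)\frac{\ln N}{N}$ for $k\ge2$.

Thus no posterior on $n+1$ states improves the exponent $1/2$. With $n+2$ states and large $N$, the optimal excess loss is $n^2\ln N/N$ up to absolute constants. For white input, one extra state already improves the exponent. When $n\in\{2,3\}$ we have $2q/(4q-1)=4/7$, which matches the lower bound.

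The learners for $k=1,2$ use the norms
$$\|r\|_{(1)}=\sup_{-1<\lambda<1}|\langle r,\kappa_\lambda\rangle|,\qquad \|r\|_{(2)}=\sup_{\lambda\in\mathbb D}|\langle r,\kappa_\lambda\rangle| ,$$
and proceed in three steps.

1. Fit a generator to the sample covariances, as in Lemma A.5. Mark its quantities with a tilde, and put $s(f)=\|\tilde r_f\|_{(k)}$.
2. Choose $f_0\in\mathcal F_n$ which minimizes $\tilde{\mathcal L}(f)-s(f)^2/(2\Gamma)$ to within $1/N$.
3. Let $\lambda$ attain the supremum in $s(f_0)$. Choose $\varphi=\frac12(\xi\kappa_\lambda+\bar\xi\kappa_{\bar\lambda})\in\mathcal P_k$, with $|\xi|=1$, so that $\langle\tilde r_{f_0},\varphi\rangle=s(f_0)$. Return $\hat f=f_0+\Gamma^{-1}s(f_0)\varphi$.

The negative term in Step 2 favours predictors which the extra states can still improve.

**Remark 4.1 (Stability margins).** The class $\mathcal F_n$ has no stability margin, so Theorem 4.2 applies to each of its compact subclasses. Theorem 4.1(a) needs only two competitors, which do not depend on $N$. The first bound in Theorem 4.1(b) uses two competitors of spectral radius $1-\Theta(1/\ln N)$. Hence it does not rely on memory comparable to the sample size.

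## 5 Example

We now construct the systems behind Theorem 4.1(b). Let $\varepsilon>0$ be small, and let $J\ge\varepsilon^{-3}$ be an integer with $J\equiv3\pmod4$. Put
$$a=i\,e^{(i\pi/2-\varepsilon)/J},\qquad \alpha=-a^2=e^{(i\pi-2\varepsilon)/J},\qquad x=-z^2 .$$
Note that $a^J=e^{-\varepsilon}$.

**The competitors.** For a complex number $\gamma$ specified below, let
$$\phi=(\gamma/a)\,\kappa_{\bar a}+\overline{(\gamma/a)}\,\kappa_a,\qquad f_\pm(z)=\varepsilon^{-1}z^{n-2}+\phi(\pm z),\qquad d=f_+-f_- .$$
Each $f_\pm\in\mathcal P_n$ spends $n-2$ states on a large delay and two on a resonance. The two resonances lie on opposite sides of the frequency $\pi/2$.

**The input.** Its spectral density is $W=1+2\,\mathrm{Re}\,\mu(x)$, where $\mu$ is a real polynomial satisfying
$$\gamma\,(1+\mu(\alpha))=i.\tag{3}$$
In the *white case*, $\gamma=i$ and $\mu=0$. In the *coloured case*, let
$$\gamma=i-\varepsilon,\qquad \zeta=\mathrm{Re}\,\alpha-\varepsilon^{-1}\mathrm{Im}\,\alpha,\qquad J'=\lfloor\varepsilon^2J\rfloor,\qquad \chi(x)=\Big(\frac{1+x}{2}\Big)^{J'},$$
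$$\mu(x)=-\frac{x\,\mathrm{Im}\,\alpha}{\varepsilon}\cdot\frac{1-\chi(x)/\chi(1/\zeta)}{1-\zeta x}+\chi(x)\big(s_0+s_1x^{(J+1)/2}\big).\tag{4}$$
The real numbers $s_0,s_1$ are determined by (3).

**The output.** It is the response of $g$ to $\mathbf u$, plus independent white noise of variance one, where
$$U(z)=\tfrac14(1-e^\varepsilon z^J)^2(2+e^\varepsilon z^J),\qquad g=f_+-T_W^{-1}(U\,T_Wd).$$
Then $\mathcal L(f)=1+\|g-f\|_W^2$.

**Proposition 5.1.** For each $n\ge2$ there is an $\varepsilon>0$ such that the following hold in both cases, for all admissible $J$.

(i) $\|W-1\|_{\ell_1}\le1/2$. The function $g$ is real, rational and stable. The $\ell_1$ norms of $g$ and $f_\pm$ are at most $C_n\sqrt J$.

(ii) $\|g-f_+\|_W=\|g-f_-\|_W\le\|d\|_W$ and $\|d\|_W\ge1$.

(iii) Every $f\in\mathcal P_{n+1}$ satisfies $\|g-f\|_W^2\ge\|g-f_\pm\|_W^2-C_nS^2$. Here $S=J^{-3/2}$ in the white case and $S=(5/8)^{J'}$ in the coloured case.

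So $f_+$ and $f_-$ are far apart and tied, and one extra state barely improves on them. A perturbation of $g$ too small to be detected then decides which of the two is better.

## 6 Conclusion

In this paper we have shown that exactly two extra states are needed to improve the exponent $1/2$ in oracle inequalities for scalar LTI predictors. Some gaps remain for $k=1$. For general input our bounds differ by a factor $\sqrt{\ln\ln N}$. For white input they differ by a power of $\ln N$ when $n\le3$, and in the exponent when $n\ge4$. We have not addressed computational efficiency, or predictors which also use past outputs.

## A Proofs

### A.1 Preliminaries

For a Blaschke product $B=\prod_{j=1}^Db_{\lambda_j}$, let
$$K_B=H^2\ominus BH^2=\Big\{p\big/\textstyle\prod_j(1-\bar\lambda_jz):\deg p<D\Big\}.$$
Each $f\in\mathcal P_n$ lies in some $K_B$ with $D=n+1$ and with zeros symmetric under conjugation: take $0$ and the eigenvalues of $\hat A$. We use three standard facts (Garcia et al., 2016).

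- **(F1)** The functions $\kappa_{\lambda_j}\prod_{l<j}b_{\lambda_l}$ form an orthonormal basis of $K_B$.
- **(F2)** For $\psi\in H^\infty$, $T_{\bar\psi}K_B\subset K_B$ and $T_{\bar\psi}\kappa_\lambda=\overline{\psi(\lambda)}\kappa_\lambda$. Moreover, $\mathrm{dist}(h,K_B)=\|T_{\bar B}h\|$.
- **(F3)** $|\langle\kappa_\lambda,\kappa_\nu\rangle|^2=1-|b_\lambda(\nu)|^2=(1-|\lambda|^2)(1-|\nu|^2)/|1-\bar\lambda\nu|^2$. Hence the projection of $\kappa_\nu$ onto $K_B$ has squared norm $1-|B(\nu)|^2\le\sum_j|\langle\kappa_{\lambda_j},\kappa_\nu\rangle|^2$.

For $h_1\in K_{B_1}$ and $h_2\in K_{B_2}$, these facts give
$$|\langle h_1,h_2\rangle|^2\le\|h_1\|^2\|h_2\|^2\sum_{\lambda,\nu}|\langle\kappa_\lambda,\kappa_\nu\rangle|^2,\tag{5}$$
where $\lambda$ and $\nu$ run over the zeros of $B_1$ and $B_2$. Indeed, for a basis element $\psi\kappa_\nu$ of $K_{B_2}$ we have $\langle h_1,\psi\kappa_\nu\rangle=\langle T_{\bar\psi}h_1,\kappa_\nu\rangle$. Since $T_{\bar\psi}h_1\in K_{B_1}$ has norm at most $\|h_1\|$, (F3) applies.

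By Kronecker's theorem, a real $f\in H^2$ lies in $\mathcal P_n$ exactly when the Hankel matrix $(f_{j+l+1})_{j,l\ge0}$ of its coefficients has rank at most $n$. So $\mathcal P_n$ is weakly closed, and best $H^2$ approximants from $\mathcal P_n$ exist.

### A.2 Analysis of the example

In this subsection $o(1)$ refers to $\varepsilon\to0$, uniformly in $J$. For functions it is meant in the $H^2$ norm. The points $a,-\bar a$ tend to $i$, and their conjugates tend to $-i$. Also
$$|\langle\kappa_a,\kappa_{-\bar a}\rangle|=(1-|a|^2)/|1-\alpha|=O(\varepsilon).$$
Thus the four kernels at $\pm a,\pm\bar a$ are asymptotically orthonormal. Let
$$\Omega_0=(-1,1)\cup\{|z|\le\tfrac14\},\qquad \Omega=\{|z|\le1,\ |\mathrm{Im}\,z|\le\tfrac12\}.$$

**Lemma A.1.** Consider a sequence with $\varepsilon\to0$, and let
$$g_0=\varepsilon^{-1}z^{n-2}+\sum_{\lambda\in\{\pm a,\pm\bar a\}}c_\lambda\kappa_\lambda,\qquad |c_\lambda|\to1 .$$
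Let $B$ have $n+2$ zeros, symmetric under conjugation, and suppose $\mathrm{dist}(g_0,K_B)^2\le2+o(1)$. Then, along a subsequence, the zeros consist of $n$ points of $\Omega_0$ and a pair $\beta,\bar\beta$ with $\beta\to i$. One of $|b_\beta(a)|,|b_\beta(-\bar a)|$ tends to $0$ and the other to $1$. The same holds for $|B(a)|,|B(-\bar a)|$.

*Proof.* Let $B_j$ be the Taylor coefficients of $B$. By (F2),
$$T_{\bar B}g_0=\varepsilon^{-1}\sum_{j\le n-2}\bar B_jz^{n-2-j}+\sum_\lambda c_\lambda\overline{B(\lambda)}\kappa_\lambda .$$
By (5), the polynomial and the four kernels are asymptotically orthogonal. Therefore
$$\varepsilon^{-2}\sum_{j\le n-2}|B_j|^2+2|B(a)|^2+2|B(-\bar a)|^2\le2+o(1).\tag{6}$$

Pass to a subsequence along which the zeros converge. Each factor of $B$ tends locally uniformly to a Blaschke factor or to a unimodular constant. By (6), the limit of $B$ vanishes to order at least $n-1$ at $0$, so $n-1$ zeros tend to $0$.

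If no zero tended to $i$, (F3) would give $|B(a)|,|B(-\bar a)|\to1$, contradicting (6). This yields the pair $\beta,\bar\beta$. By conjugation symmetry, the one remaining zero tends to $0$ or is eventually real.

All factors other than $b_\beta$ now have modulus $1-o(1)$ at $a$ and $-\bar a$. Hence $|b_\beta(a)|^2+|b_\beta(-\bar a)|^2\le1+o(1)$. The hyperbolic distance between $a$ and $-\bar a$ tends to infinity. By the triangle inequality, along a subsequence one of the two terms tends to $1$, and then the other tends to $0$. ∎

**Lemma A.2.** Let $B$ have at most $2n$ zeros, all in $\Omega_0$. If $r$ is analytic on $\overline{\mathbb D}$ and $h\in K_B$, then $|\langle r,h\rangle|\le C_n\|h\|\sup_\Omega|r|$.

*Proof.* It suffices to treat the $j$th basis function $e$ of (F1). We have
$$\langle r,e\rangle=\frac1{2\pi i}\oint_{\mathbb T}r(z)E(z)\,dz,\qquad E(z)=\frac{\sqrt{1-|\lambda_j|^2}}{z-\lambda_j}\prod_{l<j}\frac1{b_{\lambda_l}(z)} .$$
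The poles of $E$ are interior to $\Omega$, so we may integrate over $\partial\Omega$ instead. On its two arcs $|E|=|e|$, and $\|e\|_1\le1$. On its two chords $|z-\lambda_l|\ge1/4$, so $|E|\le8^{2n}$. ∎

**Proof of Proposition 5.1.**

*Part (i).* Consider the coloured case. Since $0<\mathrm{Im}\,\alpha\le\pi/J$, we have $\zeta\in(0,1)$ for small $\varepsilon$. Write $\chi(x)/\chi(1/\zeta)=\sum_{j=0}^{J'}p_j(\zeta x)^j$, where $(p_j)$ is a probability vector. Then
$$\frac{1-\chi(x)/\chi(1/\zeta)}{1-\zeta x}=\sum_jp_j\sum_{l<j}(\zeta x)^l$$
is a polynomial of $\ell_1$ norm at most $J'$. So the first term of (4) has $\ell_1$ norm at most $\pi\varepsilon$.

Next, $\|\chi\|_{\ell_1}=1$ and $|\chi(\alpha)|\ge1-J'|1-\alpha|/2\ge1/2$. Also $\alpha^{(J+1)/2}\to i$ and $i/\gamma-1=O(\varepsilon)$. Hence (3) has a unique real solution $s_0,s_1=O(\varepsilon)$, and $\|W-1\|_{\ell_1}=O(\varepsilon)$.

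In both cases, the Fejér–Riesz theorem gives $W=|w|^2$ for a real polynomial $w$ with no zeros in $\overline{\mathbb D}$. The formula $T_W^{-1}r=w^{-1}P_+(r/\bar w)$ shows that $g$ is real, rational and stable. By the Neumann series, $T_W^{-1}$ has norm at most $2$ on $\ell_1$. The remaining bounds follow from $\|U\|_{\ell_1}\le C$ and $\|\phi\|_{\ell_1}\le C\sqrt{J/\varepsilon}$.

*Part (ii).* Put $r_\pm=T_W(g-f_\pm)$. Then $r_+=-U\,T_Wd$ and $r_-=(1-U)T_Wd$. The function $T_Wd$ is odd, and $U(z)+U(-z)=1$. Thus $r_-(z)=r_+(-z)$, and
$$\|g-f_-\|_W^2-\|g-f_+\|_W^2=\langle r_++r_-,d\rangle=0,$$
because even and odd functions are orthogonal.

Since $e^\varepsilon a^J=1$, we have $\|(1-e^\varepsilon z^J)\kappa_a\|^2=e^{2\varepsilon}-1$, and likewise for $\bar a$. So $U\phi=o(1)$ and, by symmetry, $(1-U)\phi(-z)=o(1)$. It follows that
$$r_+=\phi(-z)+o(1),\qquad g=\varepsilon^{-1}z^{n-2}+\phi(z)+\phi(-z)+o(1).\tag{7}$$
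In particular $\|g-f_\pm\|_W^2=2+o(1)$, while $\|d\|_W^2=4+o(1)$.

*Part (iii).* We first show that the residuals $r_\pm$ are small on $\Omega$. By (F2),
$$T_W\frac1{1-\lambda z}=\frac{1+\mu(x)+\mu(-\lambda^2)}{1-\lambda z}.$$
Together with (3), this gives
$$T_Wd=2\sqrt{1-|a|^2}\,z\Big(\frac{i+\gamma\mu(x)}{1-\alpha x}+\frac{-i+\bar\gamma\mu(x)}{1-\bar\alpha x}\Big)=\frac{-4\sqrt{1-|a|^2}\,z\,\Pi(x)}{(1-\alpha x)(1-\bar\alpha x)} .$$
In the white case, $\Pi(x)=x\,\mathrm{Im}\,\alpha$. In the coloured case, $\Pi(x)=x\,\mathrm{Im}\,\alpha+\varepsilon(1-\zeta x)\mu(x)$, which by (4) equals
$$\chi(x)\Big[\frac{x\,\mathrm{Im}\,\alpha}{\chi(1/\zeta)}+\varepsilon(1-\zeta x)\big(s_0+s_1x^{(J+1)/2}\big)\Big].$$
The bracket has modulus at most $1$ on $\overline{\mathbb D}$.

On $\Omega$, the denominator of $T_Wd$ is bounded away from zero. Also $|1+x|=|1-z^2|\le5/4$ there, so $|\chi(x)|\le(5/8)^{J'}$. Since $1-|a|^2\le2\varepsilon/J$, we obtain $\sup_\Omega|r_\pm|\le CS$ in both cases. For $h$ as in Lemma A.2, it follows that
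$$|\langle r_\pm,h\rangle|\le C_n'S\|h\|,\tag{8}$$
with $C'_n$ independent of $\varepsilon$ and $J$.

We claim that (iii) holds with the constant $2C_n'^2$ for all small $\varepsilon$. Otherwise there are counterexamples $f\in\mathcal P_{n+1}$ along a sequence $\varepsilon\to0$. By (7), Lemma A.1 applies to the spaces $K_B$ containing them. Suppose $b_\beta(a)\to0$. The other case is identical, with $f_-,r_-,-\bar a$ in place of $f_+,r_+,a$.

By partial fractions,
$$f-f_+=h+v+v^*,\qquad v=c_\beta\kappa_\beta-c_a\kappa_a,\qquad v^*(z)=\overline{v(\bar z)},$$
where $h$ is as in Lemma A.2 and $|c_a|=|\gamma/a|\ge1$. By (5), the three summands are asymptotically orthogonal. So eventually $\|f-f_+\|_W^2\ge\frac12(\|h\|^2+\|v\|^2)$.

The function $v$ lies in the span of the orthonormal pair $\kappa_a,\,b_a\kappa_\beta$, and
$$\|v\|\ge\mathrm{dist}(\kappa_a,\mathbb C\kappa_\beta)=|b_a(\beta)|.$$
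Because of the factor $U$, the residual $r_+$ has a double zero at $a$. Therefore
$$\langle r_+,\kappa_a\rangle=0,\qquad \langle r_+,b_a\kappa_\beta\rangle=b_a(\beta)\,\langle r_+,b_a^2\kappa_\beta\rangle .$$
The last inner product is $o(1)$ by (7), since $|\langle\kappa_\lambda,b_a^2\kappa_\beta\rangle|\le|\langle\kappa_\lambda,\kappa_\beta\rangle|\to0$ for $\lambda=-a,-\bar a$. Thus $|\langle r_+,v\rangle|=|\langle r_+,v^*\rangle|=o(1)\|v\|^2$.

By (2) and (8), eventually
$$\|g-f\|_W^2-\|g-f_+\|_W^2\ge\tfrac12\|h\|^2-2C_n'S\|h\|\ge-2C_n'^2S^2,$$
a contradiction. ∎

### A.3 Lower bounds

All generators below have the following form. The density $W=|w|^2$ is a real trigonometric polynomial with $\|W-1\|_{\ell_1}\le1/2$, where $w$ has no zeros in $\overline{\mathbb D}$. The function $g$ is real, rational and stable, with $\|g\|_{\ell_1}\le1$. The pair $(\mathbf y,\mathbf u)$ is the response of $\begin{bmatrix}1&gw\\0&w\end{bmatrix}$ to standard Gaussian white noise.

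This transfer matrix is stable and has a stable causal inverse, so it has a realization (1). Summing the covariances entrywise gives $\sum_j\|\Lambda_j\|_{\rm op}\le7$. Hence the generator lies in $\mathcal G$, and $\mathcal L(f)=1+\|g-f\|_W^2$. Conditioning on the whole input shows that the KL-divergence between the sample laws for $g$ and $g'$ is at most $\frac N2\|g-g'\|_W^2$.

**Lemma A.3.** Let $W$ and $g$ be as above, and let $g$ and $f_\pm\in\mathcal P_n$ have $\ell_1$ norms at most $1/3$. Put $\delta=\|f_+-f_-\|_W$, and assume $\delta\ge N^{-1/2}$. Suppose that, for some $A\ge1$ and $\Delta\ge0$,
$$\|g-f_+\|_W=\|g-f_-\|_W\le A\delta,\qquad \inf_{f\in\mathcal P_{n+k}}\|g-f\|_W^2\ge\|g-f_\pm\|_W^2-\Delta .$$
Then $R_N(n,k)\ge\delta/(8A\sqrt N)-\Delta$. If $W=1$, the same bound holds for $R_N^w(n,k)$.

*Proof.* Let $d=f_+-f_-$ and $t=1/(4A\delta\sqrt N)\le1/4$. Generate the data from $g+\sigma td$, where $\sigma$ is a uniform random sign. For $f\in\mathcal P_{n+k}$, put
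$$X=\|g-f\|_W^2-\|g-f_\pm\|_W^2+\Delta\ge0 .$$
Since $g$ is equidistant from $f_+$ and $f_-$,
$$\mathcal L(f)-\mathcal L(f_\sigma)=X-\Delta+t\delta^2+2\sigma t\langle T_Wd,g-f\rangle .$$
Moreover, $\|g-f\|_W\le\sqrt{A^2\delta^2+X}\le A\delta+X/(2A\delta)$.

Given the data, the learned $f$ is independent of $\sigma$. Let $\bar\sigma$ be the conditional mean of $\sigma$. The conditional expectation of $\mathcal L(f)-\mathcal L(f_\sigma)$ is then at least
$$X(1-t/A)-\Delta+t\delta^2(1-2A|\bar\sigma|).$$
Finally, $\mathbf E|\bar\sigma|$ is the total variation distance between the two sample laws. By Pinsker's inequality it is at most $t\delta\sqrt N=1/(4A)$. ∎

**Proof of Theorem 4.1.**

*(a)* Take $\phi$ from the white case, and let
$$g_0=\varepsilon^{-1}z^{n-2}+\phi(z)+(-1)^n\phi(-z).$$
The isometry $f\mapsto(-1)^nf(-z)$ preserves both $g_0$ and $\mathcal P_n$. Let $f_+$ now denote a best approximant of $g_0$ from $\mathcal P_n$. Its image $f_-$ is another one, and $\|g_0-f_\pm\|^2\le\|\phi\|^2=2+o(1)$.

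If $f_+=f_-$, the poles of $f_+$ are symmetric under $z\mapsto-z$. After padding with zeros at the origin, $f_+\in K_B$ with $\deg B=n+2$ and $|B(a)|=|B(-\bar a)|$. Lemma A.1 excludes this for small $\varepsilon$.

Fix such an $\varepsilon$ and an admissible $J$. Rescale the three functions to have $\ell_1$ norms at most $1/3$, and apply Lemma A.3 with $\Delta=0$.

*(b)* Multiply $g,f_\pm$ of Proposition 5.1 by $c_nJ^{-1/2}$. Lemma A.3, with $A=1$, gives the lower bound
$$c_n(JN)^{-1/2}-C_nS^2/J .$$
In the coloured case, take $J$ to be a large constant times $\ln N$, so that $S^2\le1/N$. In the white case $S^2/J=J^{-4}$, and we take $J$ to be a large constant times $N^{1/7}$. In both cases we round $J$ to an admissible value, and $\delta\ge N^{-1/2}$ for large $N$.

*(c)* Here $o(1)$ refers to $N\to\infty$. Let $m=\lfloor n/2\rfloor$ and $Q=\lfloor N^{1/10}\rfloor$. For $1\le l\le mQ$, put
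$$a_l=(1-N^{-1/2})e^{i\pi l/(mQ+1)},\qquad \phi_l=(\kappa_{a_l}+\kappa_{\bar a_l})/\sqrt2 .$$
Below, $\lambda$ runs over the $2mQ$ points $a_l,\bar a_l$. By (F3), the off-diagonal entries of the Gram matrix of the $\kappa_\lambda$ have total modulus $O(m^3Q^3N^{-1/2})=o(1)$. Hence
$$\Big\|\sum c_\lambda\kappa_\lambda\Big\|^2=\sum|c_\lambda|^2+o(1)\max|c_\lambda|^2,\qquad \sum_\lambda|\langle h,\kappa_\lambda\rangle|^2\le(1+o(1))\|h\|^2 .\tag{9}$$

Split the indices into $m$ blocks of size $Q$, and draw independent uniform indices $\sigma_1,\dots,\sigma_m$, one from each block. Let $W=1$ and
$$\eta^2=\frac{\ln Q}{10N},\qquad A=\frac{m\eta}{k},\qquad g_0=A\sum_l\phi_l,\qquad g_\sigma=g_0+\eta\sum_j\phi_{\sigma_j}.$$
The competitor is $f_\sigma=(A+\eta)\sum_j\phi_{\sigma_j}\in\mathcal P_n$. Both $g_\sigma$ and $f_\sigma$ have $\ell_1$ norm $O(mQ(A+\eta)N^{1/4})=o(1)$. By (9),
$$\mathcal L(0)-\mathcal L(f_\sigma)=(m+o(1))(A+\eta)^2.$$

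Let $p_l$ be the conditional probability, given the data, that the index $l$ was drawn. The mutual information between $\sigma_j$ and the data is at most $(1+o(1))N\eta^2/2$, even when the other indices are revealed. By Fano's inequality, the expected largest $p_l$ in a block is at most $1/20+o(1)$. So $\mathbf E\sum_lp_l^2\le m/16$ for large $N$.

A learned $f$ lies in some $K_B$ with $\deg B=n+k+1$. Let $P_B$ be the projection onto $K_B$, and put $\bar g=g_0+\eta\sum_lp_l\phi_l$. Given the data and $f$, the mean of $\mathcal L(0)-\mathcal L(f)$ is $2\langle\bar g,f\rangle-\|f\|^2\le\|P_B\bar g\|^2$. By (F2), (F3) and (9),
$$\|P_Bg_0\|^2=\|g_0\|^2-\|T_{\bar B}g_0\|^2=\frac{A^2}{2}\Big(\sum_\lambda(1-|B(\lambda)|^2)+o(1)\Big)\le A^2\Big(\frac{n+k+1}{2}+o(1)\Big).$$
For $k\ge2$ we have $(n+k+1)/2\le m+k$. By Minkowski's inequality, the expected excess loss is therefore at least
$$m(A+\eta)^2-\big(A\sqrt{m+k}+\tfrac14\eta\sqrt m\big)^2-o(\eta^2)\ \ge\ \Big(\frac7{16}-o(1)\Big)\eta^2\,\frac{m(m+k)}{k}.$$
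Since $m\ge n/3$, the claim follows. ∎

### A.4 Upper bounds

**Lemma A.4.** Let $h\in K_B$ with $\deg B=D$. If $r\in H^2$ satisfies
$$|r(z)|\le A_1(1-|z|)^{-1/2}+A_2(1-|z|)^{-3/4}\quad\text{on }\mathbb D,$$
then $|\langle r,h\rangle|\le C\big(A_1D^{1/2}\|h\|+A_2D^{3/4}\|h\|_4\big)$.

*Proof.* The function $\check h=B\bar z\bar h$ on $\mathbb T$ also belongs to $K_B$. Comparing Taylor coefficients gives
$$\langle r,h\rangle=\langle zr\check h,B\rangle=\frac1\pi\iint_{\mathbb D}r\,\check h\,\overline{B'} .$$
We have $|B'(z)|\le\sum_j(1-|\lambda_j|^2)/|1-\bar\lambda_jz|^2$, with equality on $\mathbb T$. In particular $\int_{\mathbb T}|B'|=D$. Also $|1-\nu|\le2|1-t\nu|$ for $|\nu|\le1$ and $0\le t<1$. Together with the Schwarz–Pick lemma, this gives
$$|B'(te^{i\theta})|\le\min\{4|B'(e^{i\theta})|,(1-t)^{-1}\}.$$
Consequently, for $p\in\{1/2,3/4\}$,
$$\int_0^1(1-t)^{-p}|B'(te^{i\theta})|\,dt\le C|B'(e^{i\theta})|^p .$$
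Bound $|\check h(te^{i\theta})|$ by its supremum over $t$. By the Hardy–Littlewood maximal theorem, this supremum has $L^2$ norm at most $C\|h\|$ and $L^4$ norm at most $C\|h\|_4$. Hölder's inequality completes the proof. ∎

Write $W=2\,\mathrm{Re}\,M$, with $M\in H^2$ real. Put $\omega(t)=\sqrt{\ln(e/t)/(Nt)}$ and $\tau=\ln(eN)/N$.

**Lemma A.5.** For either class $\mathcal G$ or $\mathcal G^w$, there is an estimator with values in a countable subset of the class which has the following property. Under every generator in the class, there is a random variable $Z\ge1$ with $\mathbf EZ^2\le C$ such that
$$|(\tilde Y-Y)(z)|+|(\tilde M-M)(z)|\le Z\min\{1,\omega(1-|z|)\}\quad\text{on }\mathbb D.$$

*Proof.* Let
$$\hat Y(z)=\frac1N\sum_{0\le s\le t<N}\mathbf y(t)\mathbf u(s)z^{t-s}.$$
Define $\hat M$ in the same way from $\mathbf u(t)\mathbf u(s)$, halving the terms with $s=t$. Let $F$ be $\hat Y-Y$ or $\hat M-M$.

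At $|z|=1-t$, each estimator has bias at most $\Gamma/(Nt)$. Each is a quadratic form in a Gaussian vector whose covariance has norm at most $\Gamma$. The matrix of the form has Frobenius norm at most $(Nt)^{-1/2}$ and operator norm at most $(Nt)^{-1}$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), the centred form with matrix $H$ has $L^p$ norm at most $C\Gamma(\sqrt p\|H\|_F+p\|H\|_{\rm op})$. So, for $p\ge2$,
$$(\mathbf E|F(z)|^p)^{1/p}\le C\big(\sqrt{p/(Nt)}+p/(Nt)\big).\tag{10}$$

Put $\omega_j=\omega(2^{-j})$ and define the seminorm
$$[F]=\max_{j\ge1,\ \omega_j\le1}\ \omega_j^{-1}\max_{|z|\le1-2^{-j}}|F(z)| ,$$
where an empty maximum is $0$. For such a $j$, take $p=2j+2$ and $t=2^{-j-1}$. Then (10) is at most $C_0\omega_j$.

By subharmonicity, the maximum of $|F|^p$ on $|z|\le1-2^{-j}$ is at most $2^{j+2}$ times its mean on $|z|=1-t$. Thus $X_j=(4C_0\omega_j)^{-1}\max_{|z|\le1-2^{-j}}|F|$ satisfies $\mathbf EX_j^{2j+2}\le2^{-j}$. Since $\max_jX_j^2\le1+\sum_jX_j^{2j+2}$, we get $\mathbf E([F]^2)\le C$.

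Fix a countable subset of the class which is dense for this seminorm. Choose from it a generator which minimizes $[\tilde Y-\hat Y]+[\tilde M-\hat M]$ to within $1$. By the triangle inequality, $Z_0=[\tilde Y-Y]+[\tilde M-M]$ satisfies $\mathbf EZ_0^2\le C$.

Given $z$, take $j\ge1$ with $2^{-j}\le1-|z|\le2^{1-j}$. Then $\omega_j\le2\omega(1-|z|)$. The quantity to be bounded is always at most $4\Gamma$, and it is at most $Z_0\omega_j$ if $\omega_j\le1$. So $Z=2(Z_0+4\Gamma)$ works. ∎

All our learners depend only on this countably valued estimator, and are therefore measurable. Define
$$\mathcal D(f,f')=|(\mathcal L-\tilde{\mathcal L})(f)-(\mathcal L-\tilde{\mathcal L})(f')|.$$

**Corollary A.6.** If $f,f'\in\mathcal P_{3n}$ have $\ell_1$ norms at most $5$, then for every $0<\vartheta\le1$,
$$\mathcal D(f,f')\le CZ\sqrt{n\tau}\,\|f-f'\|,\tag{11}$$
$$\mathcal D(f,f')\le C_nZN^{-1/2}\big(\sqrt{\ln(e/\vartheta)}\,\|f-f'\|+\vartheta^{1/4}\big).\tag{12}$$
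For the class $\mathcal G^w$, (11) holds without the norm restriction.

*Proof.* Both $h=f-f'$ and $v=f+f'$ lie in one $K_B$ with $\deg B\le8n$. By (2),
$$\mathcal D(f,f')\le2|\langle\tilde Y-Y,h\rangle|+|\langle\tilde M-M,P_+(h\bar v+v\bar h)\rangle| .$$
The second term vanishes for $\mathcal G^w$. In general, $P_+(h\bar v+v\bar h)\in K_B$ by (F2). Its $L^p$ norm is at most $C\|h\|_p$ for $p=2,4$, since $P_+$ is bounded on $L^p$. Now apply Lemma A.4, using respectively
$$\min\{1,\omega(t)\}\le\sqrt{\tau/t},\qquad \sqrt{\ln(e/t)}\le\sqrt{\ln(e/\vartheta)}+(\vartheta/t)^{1/4}.\qquad∎$$

**Lemma A.7.** If $h$ is a difference of two elements of $\mathcal F_n$, then $\|h\|\le C_n\|h\|_{(1)}^{1/(2q)}$, where $q=2\lfloor n/2\rfloor$.

*Proof.* Let $\sigma=\|h\|_{(1)}$ and $H(p)=h\big(\frac{1-p}{1+p}\big)$. The function $h$ is real, and we may also apply the argument to $h(-z)$. So it suffices to show that $\int_0^1|H(i\theta)|^2d\theta\le C_n\sigma^{1/q}$.

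Fix $t\in\{1,\frac12,\frac14,\dots\}$ and write $H(tp)=P(p)/\prod_j(p-p_j)$. Numerator and denominator have degree at most $2n$, and at most $q$ of the poles have $\mathrm{Im}\,p_j>0$.

On $[\frac12,1]$ we have $|H(tp)|\le\sigma\sqrt{2/t}$. By equivalence of norms on polynomials of degree at most $2n$,
$$|P(p)|\le C_n\sigma t^{-1/2}\prod_j(1+|p_j|)\qquad\text{for }|p|\le1 .$$
For $\theta\in[\frac12,1]$, the ratio $|i\theta-p_j|/(1+|p_j|)$ is at least $1/3$ if $\mathrm{Im}\,p_j\le0$. Otherwise it is at least $\frac13\min\{1,|\theta-\mathrm{Im}\,p_j|\}$. Hence
$$|H(it\theta)|\le\min\{2,\ C_n\sigma t^{-1/2}\varrho(\theta)^{-q}\},$$
where $\varrho(\theta)$ is the distance from $\theta$ to a set of at most $q$ points, capped at $1$.

Integrating gives $\int_{t/2}^t|H(i\theta)|^2d\theta\le C_nt\,(\sigma t^{-1/2})^{1/q}$. Summing over $t$ proves the claim. ∎

**Proof of Theorem 4.2.**

*(a)* Minimize $\tilde{\mathcal L}$ over $\mathcal F_n$ to within $1/N$, and use (12) with $\vartheta=1$.

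*A common estimate for $k=1,2$.* Consider the learner of Section 4. Since $\|\tilde r_{f_0}\|_{\ell_1}\le2\Gamma$, the supremum in Step 3 is attained, and
$$\|\hat f-f_0\|_{\ell_1}\le(1+|\lambda|)\,|\tilde r_{f_0}(\lambda)|/\Gamma\le4 .$$
Fix any $f\in\mathcal F_n$, and put $h=f_0-f$ and $\sigma=s(f_0)+s(f)$. Since $T_{\tilde W}h=\tilde r_f-\tilde r_{f_0}$, we have $\|T_{\tilde W}h\|_{(k)}\le\sigma$.

By (2), the bound $\|\varphi\|_{\tilde W}^2\le\Gamma$ and the choice of $f_0$,
$$\tilde{\mathcal L}(\hat f)\le\tilde{\mathcal L}(f_0)-\frac{s(f_0)^2}{\Gamma}\le\tilde{\mathcal L}(f)-\frac{s(f_0)^2+s(f)^2}{2\Gamma}+\frac1N\le\tilde{\mathcal L}(f)-\frac{\sigma^2}{4\Gamma}+\frac1N .$$
By (11), $\mathcal D(\hat f,f_0)\le CZ\sqrt{n\tau}\,\sigma\le\sigma^2/(8\Gamma)+CZ^2n\tau$. Thus
$$\mathcal L(\hat f)-\mathcal L(f)\le-\frac{\sigma^2}{8\Gamma}+\mathcal D(f_0,f)+CZ^2n\tau.\tag{13}$$
Moreover $\frac12\|h\|^2\le\langle T_{\tilde W}h,h\rangle$, so Lemma A.4 gives
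$$\|h\|\le C\sqrt n\,\|T_{\tilde W}h\|_{(2)}.\tag{14}$$
Each bound below is uniform in $f$, and taking expectations yields the stated rate.

*(b), general input.* Suppose first that $\sigma>N^{-1/8}$. By (12) with $\vartheta=1$, the first two terms of (13) sum to at most
$$-cN^{-1/4}+C_nZN^{-1/2}\le C_nZ^2N^{-3/4}.$$

Suppose now that $\sigma\le N^{-1/8}$. The function $r=T_{\tilde W}h$ is bounded by $2\Gamma$ on $\mathbb D$ and by $2N^{-1/8}$ on $[-\frac12,\frac12]$. In the disk slit along this segment, the harmonic measure of the slit is at least $c$ on $|z|\le\frac12$. By comparison with $\ln(1/|z|)$, it is at least $c(1-|z|)$ everywhere.

The maximum principle for $\ln|r|$ then gives $|r(z)|\le2\Gamma N^{-c(1-|z|)}$. Hence $\|r\|_{(2)}\le C/\sqrt{\ln N}$, and (14) gives $\|h\|\le C_n/\sqrt{\ln N}$. By (12) with $\vartheta=(\ln N)^{-2}$,
$$\mathcal D(f_0,f)\le C_nZ\sqrt{\frac{\ln\ln N}{N\ln N}} .$$

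*(b), white input.* Now $\tilde W=1$, so $\|h\|_{(1)}\le\sigma$. By (11) and Lemma A.7, the first two terms of (13) sum to at most
$$-c\sigma^2+C_nZ\sqrt\tau\,\sigma^{1/(2q)}\le C_n(Z^2\tau)^{2q/(4q-1)} .$$

*(c), general input.* It suffices to take $k=2$. By (14), $\|h\|\le C\sqrt n\,\sigma$. So (11) gives $\mathcal D(f_0,f)\le CZn\sqrt\tau\,\sigma$, and the right-hand side of (13) is at most $CZ^2n^2\tau$.

*(c), white input.* Let $j=\min\{\lfloor k/2\rfloor,n\}$, and let $\hat f$ minimize $\tilde{\mathcal L}$ over $\mathcal P_{n+2j}$. Fix $f\in\mathcal F_n$ and put $\Delta=\tilde{\mathcal L}(f)-\tilde{\mathcal L}(\hat f)\ge0$.

Starting from $f$, apply Step 3 with the norm $\|\cdot\|_{(2)}$ a total of $j$ times. All iterates lie in $\mathcal P_{n+2j}$, and the step from an iterate $f'$ lowers $\tilde{\mathcal L}$ by at least $\|\tilde r_{f'}\|_{(2)}^2/\Gamma$. So some iterate $f'$ satisfies
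$$\|\tilde r_{f'}\|_{(2)}^2\le\Gamma\Delta/j,\qquad \tilde{\mathcal L}(\hat f)\le\tilde{\mathcal L}(f')\le\tilde{\mathcal L}(f).$$
For $f''\in\{f,\hat f\}$, (2) and Lemma A.4 give
$$\|f''-f'\|^2=\tilde{\mathcal L}(f'')-\tilde{\mathcal L}(f')+2\langle\tilde r_{f'},f''-f'\rangle\le\Delta+C\sqrt{n\Delta/j}\,\|f''-f'\| .$$
Since $j\le n$, it follows that $\|\hat f-f\|^2\le Cn\Delta/j$. By (11),
$$\mathcal L(\hat f)-\mathcal L(f)\le-\Delta+CZn\sqrt{\tau\Delta/j}\le CZ^2\frac{n^2\tau}{j}\le CZ^2\Big(n+\frac{n^2}{k}\Big)\tau .\qquad∎$$
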